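# Fault-tolerant covariant quantum codes with near-optimal error from noisy symmetric gates

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum codes that are covariant with respect to $SU(d)$ have a universal set of transversal gates on a logical qudit, at the price of imperfect error correction. Their known performance guarantees assume a noiseless recovery. Here we prove a threshold theorem for such codes. For erasure rate $p$ below a constant threshold, a planar circuit of noisy $SU(d)$-symmetric gates, with at most $n$ qudits in use on average, keeps a logical qudit for $T$ steps with squared purified distance at most $(1+\delta)(d^2-1)pT/(4n)$. Here $d$ and $\delta>0$ are fixed and determine the threshold, $n$ is large, and $n^{2/3}\le pT\le cn$ for a constant $c$. Only the initial encoding and the final decoding are noiseless, and any transversal gate may be applied at any step. We also prove that no covariant scheme has a smaller leading coefficient as $pT/n\to0$, whatever its gates and connectivity. Both results extend to any fixed number of logical qudits, and hold up to a constant factor for depolarizing noise.

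## I. Introduction

Quantum error correction (QEC) is useful for computation because it still works when the correcting gates are themselves noisy. This is the content of the threshold theorem [1–3].

With a continuous symmetry, even noiseless QEC is limited. By the Eastin–Knill theorem [4], a finite-dimensional code on which $SU(d)$ acts transversally cannot correct erasures exactly. Such *covariant codes* can correct them approximately, and there are by now many constructions and lower bounds [5–10]. In particular, Kong and Liu [11] studied codes generated by random symmetric unitaries, and found the error $\sqrt{d^2-1}/(2n)$ for one erasure among $n$ qudits. They suggested exploring the use of such codes in fault tolerance. Later work has treated symmetric encoding circuits [12,13] and explicit codes and decoders [14], while Ref. [15] develops a theory of approximate computation with covariant codes. To our knowledge, none of these works builds the recovery from noisy symmetric gates.

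Standard methods do not supply such a recovery. Ordinary fault-tolerant gadgets break the symmetry. Exchange-only schemes [16] respect it, but they protect information on which the symmetry acts trivially. Decoding and re-encoding concentrates the logical charge on a few qudits, where one fault can destroy it.

This work shows that covariant codes nevertheless have a threshold, and determines their optimal error in the limit of weak noise. Let $t=pnT$ be the expected number of erasures in a circuit of duration $T$ and average width $n$. For one logical qudit, with noiseless encoding and decoding at the two ends, the optimal error is

$$
\epsilon=(1+o(1))\,\frac{\sqrt{(d^2-1)\,t}}{2n}.
$$

The limit is $p\to0$, $n\to\infty$ and $pT/n\to0$, with $d$ fixed and $pT\ge n^{2/3}$. Each erasure thus adds to $\epsilon^2$ exactly the single-erasure value of Kong and Liu, although $t$ is much larger than $n$ and the erasures also strike the correcting circuit.

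As in Refs. [5,7,8], we split the logical state into a reference frame and neutral data. The difficulty is to keep the frame alive. Every site repeatedly creates a random frame and compares it with its neighbors in space and time. This gives a group synchronization problem on a three-dimensional grid. Abbe et al. [17] showed that averaging over paths solves such problems when computation is noiseless. Here it must be solved in real time by noisy local gates, using a small fraction of the qudits and without changing the leading error. We do this with a hierarchy in the tradition of von Neumann and Gács [18].

Section II introduces the model. Section III gives the construction, its performance and the matching lower bound. Section IV discusses limitations and open problems. The Appendices prove the four lemmas.

## II. Preliminaries

We fix the qudit dimension $d\ge2$ and the number $k\ge1$ of logical qudits. Constants $C$ depend only on $d$ and $k$. Constants $C'$ may also depend on the accuracy parameters $\delta$ and $\eta$ introduced below.

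### A. Covariant memories and their errors

A *particle* is a qudit in the fundamental representation of $SU(d)$, with an extra invariant level $\perp$. Erasure noise $\mathcal N$ replaces each particle by $\perp$ independently with probability $p$. For depolarizing noise there is no extra level, and the replacement is $I/d$.

**Definition 1.** A *memory of duration $T$* is a composition

$$
\Lambda=\mathcal G_T\circ\mathcal N\circ\mathcal G_{T-1}\circ\cdots\circ\mathcal G_1\circ\mathcal N\circ\mathcal G_0
$$

from $k$ qudits to $k$ qudits. The channels $\mathcal G_0$ and $\mathcal G_T$ are the encoder and decoder. The *width* is the number of particles exposed to $\mathcal N$, averaged over the $T$ steps. The memory is *covariant* if every $\mathcal G_i$ commutes with the collective action of $SU(d)$.

As in Ref. [11], we use the purified distance. On a pure input $\Psi$ with a reference system, its square is $1-\langle\Psi|(\Lambda\otimes\mathrm{id})(\Psi)|\Psi\rangle$. The Choi error $\epsilon_{\rm Choi}$ is its value on a maximally entangled input, and $\epsilon_{\rm worst}$ is its maximum. We write $\star$ for either label.

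Let $q=d^2-1$. Let $Q^1,\dots,Q^q$ be the generalized Gell-Mann generators, with $\operatorname{Tr}Q^aQ^b=\delta_{ab}/2$, extended by zero on $\perp$. Let $J^a$ be their sums over the logical qudits. The operator $\sum_a(J^a)^2$ has normalized trace $\kappa_{\rm Choi}=kq/(2d)$. Its largest eigenvalue is $\kappa_{\rm worst}=k(k+d)(d-1)/(2d)$, attained on the symmetric subspace. Put $K_\star=d\kappa_\star/2$, that is,

$$
K_{\rm Choi}=\frac{k(d^2-1)}4,\qquad K_{\rm worst}=\frac{k(k+d)(d-1)}4 .
$$

Covariance is what is needed to allow transversal gates at every step.

**Proposition 1.** Suppose that arbitrary gates $U_i\in SU(d)$ are applied to all particles between $\mathcal G_{i-1}$ and $\mathcal G_i$. A covariant memory then implements $(U_T\cdots U_1)^{\otimes k}$ with unchanged error. Conversely, if a fixed memory does this with error at most $\epsilon$ for every sequence $(U_i)$, then a covariant memory of the same duration and width has error at most $\epsilon$.

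*Proof.* For the first claim, commute the gates to the end. For the second, take independent Haar-random $h_0,\dots,h_T$ and set $U_i=h_i^{-1}h_{i-1}$. Apply $h_0^{-1}$ to the input and $h_T$ to the output. The target is now the identity. Averaging twirls each $\mathcal G_i$ separately, and the squared error on each input is affine in $\Lambda$. ∎

### B. Symmetric gates and neutral qubits

A *neutral qubit* is the span of two fixed orthonormal singlet states of $2d$ qudits. Our *elementary gates* are:

- the exchange gate $e^{i\theta\,\mathrm{SWAP}}$ on two particles;
- preparation of the $d$-qudit singlet, and discarding of a particle;
- for erasure noise, a check that records in a fresh neutral qubit whether a particle is $\perp$, and replaces $\perp$ by $I/d$.

A memory is *planar*, with constant $m$, if $\mathcal G_1,\dots,\mathcal G_{T-1}$ are layers of elementary gates arranged as follows. The particles sit on a square lattice, at most $m$ per site. Gates act within sites, and particles move at most one lattice spacing per step. There is no separate classical computer.

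**Lemma 1** (Appendix A). Every covariant channel from particles to qudits is exactly a finite circuit of elementary gates.

We call such a circuit a *compound gate*, and call it *faulty* if noise strikes it. In particular, every channel on qubits lifts to a compound gate on neutral qubits, which first resets any input that has left its two-dimensional subspace.

We use the ordinary threshold theorem for local gates [1–3] in the following form. Suppose gates are faulty independently with probability $p'$ below a constant, and faulty gates act arbitrarily and possibly jointly. Then a fixed number of ideally encoded qubits can be kept for $T$ steps on an $L\times L$ lattice, with $O(1)$ qubits per site. Ideal decoding fails with probability at most $Cp'T\,2^{-L^{\alpha}}$, for a constant $\alpha>0$. By Lemma 1 this applies to neutral qubits, with $p'\le Cp$.

### C. Reference frames

A *frame* is an element of $G=\mathrm{Ad}\,SU(d)\subset SO(q)$. It acts on states by collective conjugation. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|X\|_r=(\mathbb E|X|^r)^{1/r}$, and $\mathrm{Exp}\,\xi=\mathrm{Ad}\,e^{-i\xi\cdot Q}$. We need four elementary facts.

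**(F1)** The linear term of $\mathrm{Exp}\,\xi$ has norm $\sqrt d\,|\xi|$. By compactness, every $Z\in G$ has a logarithm $\xi$ with $\sqrt d\,|\xi|\le|Z-1|+C|Z-1|^2$.

**(F2)** For $h,h_i\in G$, the mean of the $h_i$ is within $C\operatorname{mean}_i|h_i-h|^2$ of $G$. Indeed, write $h_i=h\,\mathrm{Exp}\,\xi_i$ and compare with $h\,\mathrm{Exp}(\operatorname{mean}_i\xi_i)$.

**(F3)** If the law of $Z\in G$ is conjugation invariant, then $|\mathbb EZ-1|\le\mathbb E|Z-1|^2$. Indeed, $\mathbb EZ$ is scalar by Schur's lemma, and $|Z-1|^2=2\operatorname{Tr}(1-Z)$.

**(F4)** If $X_1,\dots,X_N$ split into a bounded number of independent families, then for $r=2,4$,

$$
\Big\|\sum_i(X_i-\mathbb EX_i)\Big\|_r\le C\sqrt N\max_i\|X_i\|_r .
$$

This follows by expanding the moments within each family.

## III. Fault tolerance with $SU(d)$ symmetry

### A. Covariant memories from noisy symmetric gates

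#### 1. Local frames

A *token* is a state from which a frame can be estimated.

**Lemma 2** (Appendix B). Let $\delta>0$, and let $\eta>0$ be small enough. For all large $j$ there are a $j$-qudit state and a measurement with outcome $\hat g\in G$ with the following property. If the state is rotated by any $g\in G$ and each qudit is erased with probability $\eta$, then $x=\hat gg^{\mathsf T}-1$ satisfies

$$
\mathbb E|x|^2\le(1+\delta)\frac{qd^2\eta}{2j},\qquad|\mathbb Ex|\le \frac{C'}j,\qquad\|x\|_4\le\frac{C'}{\sqrt j}.
$$

There is also a *coarse* token with $\|x\|_8\le C/\sqrt j$ under erasure or depolarizing noise of any known rate at most $1/2$.

Fix small $\delta$ and $\eta$, and then a large power of two $B_0$. Given a large $n$, choose a power of two $L$ and an integer $j\in[B_0,4B_0]$ with

$$
(1-2\delta)n\le jL^2\le(1-\delta)n .
$$

The circuit runs on an $L\times L$ lattice in *rounds*. Each round has an active phase, whose length is independent of $p$, $n$ and $T$, followed by an idle phase. The idle phase is the shortest one in which each particle is hit with probability at least $\eta$, so it lasts at least $\eta/p$ steps. We regard its noise as noise of rate exactly $\eta$, followed by faults of rate at most $2p$.

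Sites and rounds form a three-dimensional grid. We call its time edges *vertical*. At each vertex $v$, a compound gate with no input prepares six tokens, one for each incident edge, all rotated by one Haar-random frame $g_v$. The token for the upward edge is the $j$-qudit token of Lemma 2, and it waits through the idle phase. The other five are coarse tokens of $j^2$ qudits and are used at once. For depolarizing noise, the waiting token is also coarse.

At each edge $e=(u,v)$, a compound gate rotates the two tokens by a common Haar-random frame and estimates both. It writes $Y_e=\hat g_u^{\mathsf T}\hat g_v$, rounded, into neutral bits. Both kinds of gate are covariant. We call $Y_e$ the *record* of $e$, and put

$$
Z_e=g_uY_eg_v^{\mathsf T},\qquad x_e=Z_e-1. \tag{1}
$$

Reversing an edge transposes these matrices. For a path $P$, let $Y_P$ and $Z_P$ be the ordered products along it.

#### 2. Reliable classical processing

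Choose powers of two $B_0<\dots<B_h=B_0L$ such that $M_l=B_{l+1}/B_l$ lies between $B_l^{1/400}$ and $B_l^{1/100}$. This is possible for all large $L$: the values of $\log_2B_l$ reachable in $l$ steps form an interval of integers, and consecutive intervals overlap for $l\ge1$. For large integer constants $C_0,C_1$, put

$$
L_l=B_l/B_0,\quad W_l=(\log_2B_l)^{C_0},\quad N_l=C_1M_lW_{l+1}^2,\quad R_l=N_0\cdots N_{l-1}.
$$

For large $B_0$ we have $M_l\le N_l\le M_l^{1.1}$, and hence $L_l\le R_l\le L_l^{1.1}$.

A level-$l$ *cell* is a square of $L_l\times L_l$ sites. A level-$l$ *round* consists of $R_l$ rounds and is divided into $W_l$ layers. A *level-$l$ circuit* is a Boolean circuit with at most $W_l$ gates per cell and layer. Gates have at most five inputs and five outputs. Each wire is read once, in the next layer, in the same or an adjacent cell.

Level-0 gates are compound gates in the active phase. Their wires cross the idle phase in repetition codes of length $O(\log B_0)$. A level-0 gate is *bad* if it is faulty, or if one of its incoming repetition codes has a faulty encoder or has at least half of its bits hit. Otherwise it is *good*. For small $\eta$ and $p$, each compound gate is bad with probability at most $B_0^{-10}$. We give the outputs of bad gates the undefined value $*$.

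**Lemma 3** (Appendix C). A level-$(l+1)$ circuit can be simulated by a level-$l$ circuit with $O(1)$ gates per cell and layer. Each simulated bit is carried by five bits and has a value in $\{0,1,*\}$. At every level $l$, a gate is bad with probability at most $B_l^{-10}$. A good gate $f$ outputs $f(a)$, for some Boolean string $a$ that agrees with all its defined inputs.

Thus a good gate turns even an undefined input into a defined output. This lets unreliable records enter reliable computations.

At level $l$ we store matrices in words of $O(\log B_l)$ bits. Sums, products and an approximate nearest point in $G$ can be computed to accuracy $B_l^{-20}$ with $\mathrm{poly}(\log B_l)$ gates. For the last operation, use quantifier elimination for the fixed semialgebraic set $G$, followed by binary search. With $C_0$ large, each cell can therefore store, process and pass on a sufficiently large constant number of words per round. We identify every word with an element of $G$ through this nearest-point routine, reading $*$ as $0$.

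#### 3. Frames on larger scales

Level-$l$ cells and rounds again form a three-dimensional grid. We define its frames and records recursively, and then define $Z_e$ and $x_e$ by Eq. (1). The circuit computes only the records. Write $M=M_l$ and $N=N_l$.

A level-$(l+1)$ vertex corresponds to a sheet of $M^2$ level-$l$ vertices $(s,\tau)$, where $\tau$ is a multiple of $N$. For $i=0,1,2$, let $a^{(i)}_s$ be the product of records along the following path. Go up from $(s,\tau)$ to $(s,\tau+10i)$, and then to a fixed corner of the cell along a fixed spanning tree of depth at most $2M$. Compare these three labelings with the pseudometric

$$
D(a,a')^2=\min_{g\in G}\operatorname{mean}_s|a_s-a'_sg|^2 .
$$

The circuit selects a member $a$ of the closest pair, up to rounding. If its selection is undefined, we take $a=a^{(0)}$.

The frame $\gamma$ of the new vertex is a point of $G$ nearest to $\operatorname{mean}_s g_{s,\tau}a_s$. We break ties by a fixed rule relative to the corner frame, so that $\gamma$ is equivariant.

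For a level-$(l+1)$ edge $E$, join each $s$ in the first sheet to its translate in the second by a path $P_s$:

- If $E$ is vertical, $P_s$ is the vertical line of length $N$.
- If $E$ is horizontal, $P_s$ alternates a step in the direction of $E$ with a step up, $M$ times, and then descends vertically to time $\tau$.

In both cases the paths use each edge at most twice in total. With $a,a'$ the labelings of the two sheets, the circuit computes

$$
Y_E=\text{a point of $G$ nearest to }\operatorname{mean}_s\,a_s^{\mathsf T}\,Y_{P_s}\,a'_s. \tag{2}
$$

This fits in a level-$l$ circuit. Path products are updated as the records arrive, and the descents use the running vertical products. Tree products, means and broadcasts take $O(M)$ rounds. Each cell holds $O(1)$ words at a time. Thus $Y_E$ is ready $O(M)<N$ rounds after its later sheet, with rounding errors below $B_l^{-4}$.

Each bit of the result is copied five times and fed to a level-$(l+1)$ identity gate at the start of the next level-$(l+1)$ round. The output of these gates is, by definition, the record $Y_E$. Each computation starts from fresh constants and reads only the records just listed.

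The full level-$l$ circuit consists of these computations and the simulation of the level-$(l+1)$ circuit. At level $h$ there is a single cell. Its circuit keeps the running product of its vertical records.

#### 4. Encoding and decoding

Let $\gamma_0,\dots,\gamma_\nu$ be the level-$h$ frames of a long run. The $T$ noisy steps are a window in this run, with between five and six level-$h$ rounds on each side.

The encoder simulates the part before the window. It applies the rate-$\eta$ noise to the waiting tokens, but no faults. It samples the frames itself, so it knows $\gamma_0$. It rotates the input by $\gamma_0^{\mathsf T}$ and puts the result in a separate fault-tolerant memory of neutral qubits.

The decoder continues the run in the same way, until it knows $\gamma_\nu$ and the product $Y$ of the $\nu$ level-$h$ records. It decodes the neutral memory and rotates the result by $\gamma_\nu Y^{\mathsf T}$.

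Both maps are covariant, because the sampled frames are Haar distributed and $\gamma_0,\gamma_\nu$ are equivariant. If the neutral memory and the running product are correct, the net logical rotation is

$$
\gamma_\nu Y^{\mathsf T}\gamma_0^{\mathsf T}=(Z_1\cdots Z_\nu)^{\mathsf T}, \tag{3}
$$

where $Z_1,\dots,Z_\nu$ belong to the vertical level-$h$ edges.

### B. Performance of the memory

**Theorem 1.** Fix $d$, $k$ and $\delta>0$. There are positive constants $p_0,c,m,n_0$ such that the following holds whenever $0<p\le p_0$, $n\ge n_0$ and $n^{2/3}\le pT\le cn$. For erasure noise of rate $p$, there is a planar covariant memory of duration $T$ and width at most $n$ with

$$
\epsilon_\star^2\le(1+\delta)\,K_\star\,\frac{pT}{n},\qquad\star\in\{{\rm Choi},{\rm worst}\}.
$$

For depolarizing noise of rate $p$, the same holds with $1+\delta$ replaced by a constant depending only on $d$ and $k$.

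The proof rests on the next lemma. For a vertical level-$(l+1)$ edge $E$, define the nonlinear remainder

$$
y_E=x_E-M_l^{-2}\sum_s\sum_{e\in P_s}x_e .
$$

Call two sets of edges of one level *far* if their $\ell^\infty$ distance in that level's grid is at least $8$.

**Lemma 4** (Appendix D). For large $B_0$ and small $p$:

(a) Each $Z_e$ has a conjugation-invariant law. At each level, the variables $x,y$ attached to pairwise far sets of edges are independent.

(b) At level $l$ we have $\|x_e\|_4\le B_l^{-2/5}$. For vertical edges at level $l\ge1$ we have $\|y_e\|_2\le B_l^{-7/10}$.

(c) Vertical level-0 edges satisfy $\|x_e\|_4\le C'/\sqrt j$. For erasure noise, they also satisfy $\mathbb E|x_e|^2\le(1+2\delta)qd^2\eta/(2j)$, and distinct ones have covariances at most $C'/j^2$ in absolute value.

*Proof of Theorem 1.* We choose the constants in the order $\eta$, $B_0$, $(m,p_0)$, $(c,n_0)$, and prove the bound with $1+C\delta$. Rescaling $\delta$ then gives the statement.

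**Width.** During idle phases, each site holds $j+\mathrm{poly}(\log j)$ particles, including its share of the neutral memory. Active phases have bounded length and use a bounded number of particles per site. Their fraction of the time tends to zero with $p$. So the width is at most $(1+\delta)jL^2\le n$.

**Reduction to level 0.** Let $R=\nu R_h$ and $\sigma^2=R/(jL^2)$. We have $R\le pT/\eta+CR_h$, while $R_h\le n^{0.55}$ and $pT\ge n^{2/3}$. Hence

$$
\eta\,\sigma^2\le(1+C\delta)\,pT/n. \tag{4}
$$

In particular, $\sigma$ is as small as we wish if $c$ is small. Define

$$
S_l=(L_l/L)^2\sum_e(x_e-\mathbb Ex_e),
$$

where the sum is over the $(L/L_l)^2R/R_l$ vertical level-$l$ edges in these $R$ rounds. Lemma 4(a,c) and (F4) give

$$
\|S_0\|_2^2\le(1+3\delta)\frac{qd^2\eta}{2}\sigma^2,\qquad\|S_0\|_4\le C'\sigma. \tag{5}
$$

The vertical paths $P_s$ partition the vertical edges of the level below. So $S_l-S_{l-1}$ is the sum defining $S_l$, with $y$ in place of $x$. By (F4), Lemma 4(b) and $R_l\ge L_l$,

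$$
\|S_l-S_{l-1}\|_2\le C\frac{L_l}{L}\sqrt{\frac R{R_l}}\,B_l^{-7/10}\le C\sigma B_l^{-1/5}.
$$

Summing over the levels gives

$$
\|S_h-S_0\|_2\le C\sigma j^{-1/5}. \tag{6}
$$

These estimates also hold for any interval of level-$h$ rounds, with $R$ replaced by the number of level-0 rounds in it.

**The product at level $h$.** Since $\sigma^2/\nu=R_h/(jL^2)\ge1/(4B_h)$, each level-$h$ edge satisfies

$$
\|x_f\|_4^2\le B_h^{-4/5}\le Cj^{-1/5}\sigma/\sqrt\nu .
$$

Apply Eqs. (5) and (6) to one round, and bound the mean by (F3). This gives $|\mathbb Ex_f|\le\mathbb E|x_f|^2\le C\sigma^2/\nu$.

Put $Z_{\le i}=Z_1\cdots Z_i$, with $Z_{\le i}=1$ for $i\le0$, and let $A=\max_i\|Z_{\le i}-1\|_2$. We have

$$
Z_{\le i}-1=\sum_{f\le i}x_f+\sum_{f\le i}(Z_{\le f-1}-1)x_f .
$$

Replacing $Z_{\le f-1}$ by $Z_{\le f-10}$ costs at most $C\sum_f|x_f|^2$. By (F4), this has $L^2$ norm at most $C\sigma^2+C\sigma j^{-1/5}$. Centering the factors $x_f$ in both sums costs another $C\sigma^2$.

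The second sum now splits into ten sums of orthogonal terms, because $x_f$ is independent of the edges up to $f-10$. Its norm is at most $CA\sigma$. Thus $A\le C\sigma+CA\sigma$, which gives $A\le C\sigma$. With Eq. (6), we obtain

$$
\|Z_{\le\nu}-1-S_0\|_2\le C\sigma(\sigma+j^{-1/5}). \tag{7}
$$

**Logical error.** Let $\xi$ be a logarithm of $Z_{\le\nu}$ as in (F1). Since $G$ is bounded,

$$
\sqrt d\,|\xi|\le|S_0|+C|S_0|^2+C|Z_{\le\nu}-1-S_0| .
$$

For large $B_0$ and small $c$, Eqs. (4), (5) and (7) therefore give

$$
\mathbb E|\xi|^2\le(1+C\delta)\frac{qd}{2}\,\frac{pT}{n}.
$$

The law of $Z_{\le\nu}$ is conjugation invariant, by the argument for Lemma 4(a). We may therefore take $\xi$ isotropic. On any input, the rotation (3) has squared error at most

$$
\mathbb E\langle(\xi\cdot J)^2\rangle=\frac{\mathbb E|\xi|^2}{q}\sum_a\langle(J^a)^2\rangle .
$$

For the inputs defining $\epsilon_\star$, this is at most $(1+C\delta)K_\star\,pT/n$.

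The neutral memory fails with probability at most $CpT2^{-L^\alpha}$. Since $\nu\le B_h^2$, the running product contains a bad gate with probability at most $B_h^{-7}$, and its rounding error is below $B_h^{-4}$. All three contributions are negligible compared with $pT/n$.

For depolarizing noise, fix $\delta$ and $\eta$ as constants. Then (F4) gives $\|S_0\|_4\le C\sigma$ in place of Eq. (5), and the rest is unchanged. ∎

### C. Comparisons with fundamental limits and known protocols

We now show that $K_\star$ cannot be lowered, even with arbitrarily large noiseless gates between the noise steps. The argument is related to bounds for adaptive metrology [19], which were brought to covariant codes in Refs. [9,10]. To obtain the exact coefficient, we treat all $q$ generators together.

**Theorem 2.** Let $\mu=pT/n\le1$ and $pnT\ge1$. Under erasure or depolarizing noise of rate $p$, every covariant memory of duration $T$ and width at most $n$ satisfies

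$$
\epsilon_\star^2\ge(1-C\mu^{1/4})\,K_\star\,\mu .
$$

*Proof.* Depolarizing noise is erasure followed by a covariant channel, so it suffices to treat erasure. Dilate each $\mathcal G_i$ to a covariant isometry. Dilate each erasure to

$$
w|\phi\rangle=\sqrt{1-p}\,|\phi\rangle|{\perp},0\rangle+\sqrt p\,|{\perp}\rangle|\phi,1\rangle .
$$

Let $V$ be the resulting isometry for the whole memory. We first construct an estimator of the logical charge in the environment.

Fix a generator $Q=Q^a$. We follow an observable $O$ through the circuit, starting from $O=J^a$. It is a weighted sum of the charges of the live particles, plus an observable on the environment. After $i$ noise steps, all live particles have weight $\psi=1-i/T$.

At a gate, we add $\psi$ times the charge of its environment. By covariance, the gate then intertwines the old and new observables.

At an erasure, we lower the particle's weight to $\psi-1/T$ and add $(\psi-1/T+1/(pT))\,Q_E$. Here $Q_E$ is the charge in the environment of $w$. Since $(Q+Q_E)w=wQ$, the new observable $O'$ satisfies

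$$
O'w-wO=F,\qquad F=\frac1T\Big(\frac{Q_E}{p}w-wQ\Big).
$$

Direct calculation gives $w^\dagger F=0$ and $F^\dagger F=(1-p)Q^2/(pT^2)$.

At the end, $O$ is an observable $b^a$ on the environment alone. The difference $b^aV-VJ^a$ is a sum of at most $nT$ terms, each obtained from $V$ by replacing one $w$ by $F$. Because $w^\dagger F=0$, their ranges are orthogonal to each other and to the range of $V$. Using $\sum_a(Q^a)^2\le q/(2d)$, we find

$$
V^\dagger b^aV=J^a,\qquad\sum_aV^\dagger(b^a)^2V\le\sum_a(J^a)^2+\frac q{2d\mu}. \tag{8}
$$

We also need a fourth moment. For $z=\pm\sqrt\mu/2$, the squared operator norm of $e^{zO'}we^{-zO}$ is $\max_\lambda\mathbb Ee^{X}$, where

$$
X=\frac{2z\lambda}{T}\Big(\frac\zeta p-1\Big).
$$

Here $\lambda$ runs over the eigenvalues of $Q$, and $\zeta$ is Bernoulli with mean $p$. We have $\mathbb EX=0$, $|X|\le(pnT)^{-1/2}\le1$ and $\mathbb EX^2\le1/(nT)$. So $\mathbb Ee^X\le e^{1/(nT)}$. Multiplying over the erasures shows that $e^{zb^a}V$ has norm at most $C$. Hence

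$$
V^\dagger(b^a)^4V\le C/\mu^2. \tag{9}
$$

Let $\Psi$ be maximally entangled on all $k$ qudits in the Choi case, and on their symmetric subspace in the worst case. Write $\kappa=\kappa_\star$. By invariance, $\langle J^a\rangle=0$ and $\langle J^aJ^b\rangle=\delta_{ab}\kappa/q$.

Let $\tilde J^a$ be the observable on the reference with $\tilde J^a\Psi=J^a\Psi$, and put $H=\sum_a\tilde J^ab^a$. Decompose $V\Psi=\Phi_0+\Phi_1$, where $\Phi_0=\Psi\otimes\omega$ is the projection onto the correct output. Then $\epsilon:=\|\Phi_1\|\le\epsilon_\star$. Each $b^a$ commutes with this projection. Equations (8) and (9) give

$$
\langle V\Psi|H|V\Psi\rangle=\kappa,\qquad\langle\Phi_0|H|\Phi_0\rangle=0,
$$

$$
\|H\Phi_0\|^2=\frac\kappa q\sum_a\|b^a\omega\|^2\le\frac{\kappa}{2d\mu}(1+C\mu),
$$

$$
\|b^a\Phi_1\|^2\le\epsilon\,\|(b^a)^2V\Psi\|\le C\epsilon/\mu .
$$

Expanding the first expectation now yields

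$$
\kappa\le\frac{\epsilon}{\sqrt\mu}\Big(\sqrt{2\kappa/d}+C\mu+C\sqrt\epsilon\Big).
$$

If $\epsilon^2\ge K_\star\mu$, we are done. Otherwise $\sqrt\epsilon\le C\mu^{1/4}$, and the last inequality gives the claim, since $K_\star=d\kappa/2$. ∎

Substituting $n=(1\pm\delta)K_\star pT/\epsilon^2$ in the two theorems gives the cost of fault tolerance.

**Corollary.** Fix $d$, $k$ and $\delta\in(0,1)$. For sufficiently small erasure rate $p>0$ and target error $\epsilon>0$, and then all sufficiently large $T$, the least width of a covariant memory with $\epsilon_\star\le\epsilon$ lies between

$$
(1-\delta)\frac{K_\star\,pT}{\epsilon^2}\quad\text{and}\quad(1+\delta)\frac{K_\star\,pT}{\epsilon^2}.
$$

The upper bound is achieved by a planar memory. By Proposition 1, the lower bound applies to every fixed circuit, covariant or not, that accepts arbitrary transversal gates at each step.

For $k=1$ and $t=pnT$, both errors are $\sqrt{(d^2-1)t}/(2n)$ to leading order, which is the formula in the Introduction. The order $\epsilon^2\sim1/n$ for a single layer of independent noise is familiar from Refs. [8–10]. Theorem 1 sustains it with a recovery that is noisy, symmetric and planar.

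## IV. Discussion and outlook

Covariant codes can be maintained fault-tolerantly by symmetric gates. In the weak-erasure limit studied here, noisy gates and planar connectivity add nothing to the leading error. The overhead is linear in $T$, in contrast to the polylogarithmic overhead of ordinary fault tolerance, and Theorem 2 shows that this is unavoidable.

The threshold obtained here is extremely small, and the proof is not a practical design. The constants depend on $d$ and $k$. The noise is independent and covariant, and its rate is known. Width is a time average; the peak number of particles is larger by a factor depending on $d$, $k$ and $\delta$. Some idealization at the two ends is necessary, since an unencoded qudit is lost with probability $p$ in one step.

Our circuits are covariant for every subgroup of $SU(d)$, so the upper bound also applies to $U(1)$, although we have not optimized its coefficient. We leave open the exact coefficient at fixed $p$ and for depolarizing noise. It would also be interesting to know whether random symmetric unitaries, as in Ref. [11], can replace our tokens and give a realistic threshold.

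## Appendix A: Compiling covariant channels

We prove Lemma 1. Related universality results with ancillas appear in Ref. [20]. We use the following consequence of Marin's Théorème A [21]. Consider a set of partitions of $N$ containing no hook and no transpose of one of its members. Then the derived algebra of the Lie algebra generated by the transpositions maps onto $\bigoplus_\lambda\mathfrak{sl}(\mathcal R_\lambda)$. The sum is over this set, and $\mathcal R_\lambda$ is the irreducible representation of $S_N$.

After erasure checks, we may assume that the channel maps $a$ qudits to $b$ qudits. Take a minimal covariant Stinespring dilation. The center of $SU(d)$ acts on its environment by a single character. The environment therefore embeds in $N-b$ qudits, where $N=a+ds$ and $s$ is large.

Appending $s$ singlets is another covariant isometry from $a$ qudits to $N$ qudits. By Schur–Weyl duality, the two isometries differ by unitaries on the spaces $\mathcal R_\lambda$, where $\lambda$ has $d$ rows of length at least $s$. For $s\ge2$, these spaces are strictly larger than the input multiplicity spaces. We can thus choose all the unitaries to have determinant one.

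None of these shapes is a hook. For $N>d^2$, their transposes have more than $d$ rows. By Marin's theorem, the exchange gates generate a Lie algebra whose restriction contains $\bigoplus_\lambda\mathfrak{su}(\mathcal R_\lambda)$. Every element of the generated connected Lie group is a finite product of exchange gates. Discarding the environment completes the circuit. ∎

## Appendix B: Tokens

We prove Lemma 2 by combining three ideas from metrology: squeezing [22], commuting observables for pure-state models [23], and two-step estimation [24].

**Coarse tokens.** Prepare equal numbers of qudits in the states $I/d+\theta Q^a$, for a small fixed $\theta$. Measure each $Q^b$ on an equal share of each group. After correcting for the noise rate, the empirical means are unbiased estimates of the entries of $g$. Project the estimate onto $G$. Hoeffding's inequality gives $\|x\|_8\le C/\sqrt j$.

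**One copy.** Fix a state $\chi$ on $\ell$ qudits whose three-qudit marginals are maximally mixed. Such states exist for prime $d$ by the Gilbert–Varshamov argument for stabilizer states, and for all $d$ by taking tensor products.

For a set $S$ of erased positions with $|S|\le1$, put

$$
v_S^a=-i\sum_{s\notin S}Q^a_s\,\chi .
$$

For $|S|\ge2$, put $v_S^a=0$. If $|S|\le1$ and $A$ acts on $S$, then, with $\operatorname{tr}$ the normalized trace,

$$
\langle\chi|A|\chi\rangle=\operatorname{tr}A,\qquad\langle\chi|A|v^a_S\rangle=0,\qquad\langle v^a_S|A|v^b_S\rangle=\delta_{ab}\frac{\ell-|S|}{2d}\operatorname{tr}A .
$$

So $\chi,v_S^1,\dots,v_S^q$ span a code that corrects the erasure of $S$ exactly.

Choose an orthonormal basis of their real span in which no coordinate of $\chi$ vanishes. There are real diagonal operators $P_S^a$ with $P_S^a\chi=v_S^a$. Exact correctability lets us represent them by commuting observables on the unerased qudits. For $|S|\ge2$, put $P^a_S=0$.

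Let $\bar P^a=\mathbb E_SP_S^a$. By symmetry among the positions, $\bar P^a\chi=\beta v^a_\emptyset$ with $\beta=1-O(\eta)$. Moreover,

$$
\langle\chi|\mathbb E_S(P^a_S)^2-(\bar P^a)^2|\chi\rangle\le\mathbb E_S\|v^a_S-v^a_\emptyset\|^2\le\frac{\ell\eta}{2d}+C\eta^2. \tag{B1}
$$

Under the rotation $\mathrm{Exp}\,\xi$, the derivative of $\langle\bar P^a\rangle$ with respect to $\xi_b$ at zero is $\delta_{ab}\beta\ell/d$.

**One block.** Take $q$ bosonic modes with annihilation operators $c_a$. Fix a state with a bounded number of excitations and $\langle(c_a+c_a^\dagger)^2\rangle\le\eta^2$ for all $a$. A truncated squeezed vacuum will do. Embed it in the symmetric subspace of $r$ copies, with $\chi$ as the vacuum and the normalized $v^a_\emptyset$ as the modes.

As $r\to\infty$, each one-copy marginal tends to $\chi$. Since $\langle\chi|\bar P^a|\chi\rangle=0$, the operator $r^{-1/2}\sum_i\bar P^a_i$ acts on this state as $\beta\|v^a_\emptyset\|(c_a+c_a^\dagger)$, up to $O(r^{-1/2})$.

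Measure the $P_S^a$ on each copy, and let $X^a$ be the sum of the outcomes. Independence of the erasures gives

$$
\mathbb E(X^a)^2=\Big\langle\Big(\sum_i\bar P^a_i\Big)^2\Big\rangle+\sum_i\big\langle\mathbb E_S(P^a_S)^2-(\bar P^a)^2\big\rangle_i .
$$

By Eq. (B1), this is at most $r(\ell\eta/(2d)+C\eta^2)$ for large $r$. The Jacobian of $\mathbb EX/r$ at zero tends to $(\beta\ell/d)I$.

Fix $r$ large. An affine function of $X$ is then a bounded estimator of $\xi$, with mean $\xi+O(|\xi|^2)$ and total variance at most

$$
(1+C\eta)\frac{qd\eta}{2\ell r}+C'|\xi| .
$$

**The token.** Use $\lfloor(1-\eta)j/(\ell r)\rfloor$ blocks, and a coarse token on the remaining qudits. First obtain a coarse estimate $g_1$ and undo it on the blocks. The remaining rotation is $\mathrm{Exp}\,\xi$ with $\|\xi\|_8\le C'/\sqrt j$.

Let $\bar\xi$ be the mean of the block estimators, and output $\hat g=g_1\mathrm{Exp}\,\bar\xi$. Then $x$ is a linear function of $\bar\xi-\xi$ of norm $\sqrt d\,|\bar\xi-\xi|$, plus $O(|\xi|^2+|\bar\xi|^2)$. Given $g_1$, the blocks are independent and $\bar\xi-\xi$ has mean $O(|\xi|^2)$. Hence $|\mathbb Ex|\le C'/j$, $\|x\|_4\le C'/\sqrt j$, and

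$$
\mathbb E|x|^2\le(1+C\eta)\frac{qd^2\eta}{2j}+C'j^{-3/2}.
$$

Take $\eta$ small and then $j$ large. ∎

## Appendix C: Simulating the next level

We prove Lemma 3 by concatenation, using the idea of level reduction from Ref. [3]. A block of five bits has value $b\in\{0,1\}$ if at least four of its bits do. Otherwise it has value $*$.

A *cleaning stage* copies each of the five bits five times, and computes five separate majorities. The gadget for a gate $f$ transports its input blocks by identity gates and applies two cleaning stages to each. It then applies $f$ five times, once to each position. The simulated gate is good if its gadget contains at most one bad gate.

Consider a good gadget, and assume the lemma one level below.

- If an input block has value $b$, then each first-stage majority has at least three inputs equal to $b$. So all its outputs but at most one equal $b$. The same reasoning applies to the second stage.
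- If an input block has value $*$, at least one stage has no bad gate. That stage produces five equal defined bits. If it is the first stage, the previous case applies to the second.

A dissenting bit can remain after cleaning only if a second-stage majority is the bad gate. Hence at least four positions apply $f$ correctly to the same string $a$, which agrees with all defined inputs.

For the layout, put the gadgets of one layer in distinct level-$l$ cells. This is possible because $W_{l+1}\le M_l^2$. Move their inputs in $W_{l+1}$ turns, serving one gadget of each large cell per turn. A turn takes $O(M_l)$ layers and puts $O(1)$ wires in each cell. All $W_{l+1}$ simulated layers therefore fit in $N_l$ rounds.

Each gadget contains at most $CN_lW_l\le B_l$ gates. Distinct gates use disjoint noise locations, so they are bad independently. The simulated gate is bad with probability at most $(B_l\cdot B_l^{-10})^2\le B_{l+1}^{-10}$. ∎

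## Appendix D: Accuracy of the records

We prove Lemma 4.

**Independence and symmetry.** We regard a fault-free preparation as sampling its frame $g_v$. To a faulty preparation we assign an independent Haar-random $g_v$. These frames, the noise locations, and the bits read or written by fault-free gates form a classical transcript. It determines all frames and records.

Given the noise locations, every faulty gate is covariant, and all recorded bits come from invariant measurements. So the law of the transcript is invariant under $g_v\mapsto gg_v$ for all $v$. This transformation conjugates every $Z_e$ by $g$.

By induction on $l$, the variables $x_e,y_e$ of a level-$l$ edge depend only on gates which, with all their predecessors, lie within distance $3$ of $e$ in the level-$l$ grid. Gates with disjoint sets of predecessors have independent transcripts. This proves (a).

**Level 0.** Except with probability $B_0^{-9}$, no bad gate affects a given record or pair of records. In that case distinct records are independent given the frames. Each $Z_e$ is, up to conjugation and rounding, a product of two estimation errors. A token of $j^2$ qudits contributes only $C/j$ in $L^4$. Lemma 2 now gives the moments in (c). For erasure noise, it also bounds the conditional mean of $x_e$ by $C'/j$, which gives the covariances. For large $B_0$ it gives (b) at level 0.

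**One step.** Let $E$ be a level-$(l+1)$ edge, and drop the subscript $l$. Let $\mathcal S$ be the set of level-$l$ edges used for $E$, so that $|\mathcal S|\le CM^2N\le M^4$. Put

$$
\Omega=M^{-2}\sum_{e\in\mathcal S}|x_e|^2+\sum_{\substack{e,f\in\mathcal S\\ \text{far}}}|x_e||x_f| .
$$

Except with probability $CB^{-9}$, all gates in the computation are good, including those that deliver its input and output records. We claim that then

$$
\Big|x_E-M^{-2}\sum_s\sum_{e\in P_s}x_e\Big|\le C\Omega+CB^{-4}. \tag{D1}
$$

The last term accounts for rounding, which we omit below.

First consider the paths. Orthogonality gives

$$
|Z_P-1|\le\sum_{e\in P}|x_e|,\qquad\Big|Z_P-1-\sum_{e\in P}x_e\Big|\le\Big(\sum_{e\in P}|x_e|\Big)^2.
$$

Each edge is used at most twice, and only $O(1)$ edges are not far from it. Separating the far pairs from the others gives

$$
\operatorname{mean}_s\Big(\sum_{e\in P_s}|x_e|\Big)^2\le C\Omega. \tag{D2}
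$$

Next consider the labels. Let $a^*_s=g_{s,\tau}^{\mathsf T}$ be the true labeling. Let $H_i$ be the sum of $|x_e|$ over the tree at time $\tau+10i$. Let $v_s$ be this sum over the first twenty vertical edges above $s$, and put $v^2=\operatorname{mean}_sv_s^2\le C\Omega$. Then

$$
D(a^{(i)},a^*)\le v+H_i .
$$

Let $H$ be the median of the three $H_i$. The trees are pairwise far, so $H^2\le\Omega$. Two labelings are within $v+H$ of $a^*$. The closest pair therefore has distance at most $2(v+H)$ and contains one of these two. Hence the selected labeling satisfies $D(a,a^*)\le3(v+H)$. With $u_s=g_{s,\tau}a_s$, this and (F2) give

$$
\operatorname{mean}_s|u_s-\gamma|^2=D(a,a^*)^2\le C\Omega,\qquad|\operatorname{mean}_su_s-\gamma|\le C\Omega. \tag{D3}
$$

The same bounds hold for $u'_s$ and $\gamma'$ on the second sheet.

Multiply the mean in Eq. (2) by $\gamma$ on the left and $\gamma'^{\mathsf T}$ on the right. The result is

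$$
\operatorname{mean}_s(\gamma u_s^{\mathsf T})\,Z_{P_s}\,(u'_s\gamma'^{\mathsf T}).
$$

Expand the three factors about $1$. By Eqs. (D2) and (D3), all terms of degree at least two have mean $O(\Omega)$. By Eq. (D3), so do the linear terms of the two outer factors. The linear term of the middle factor is the sum in Eq. (D1), up to $O(\Omega)$. By (F2), projecting onto $G$ costs another $O(\Omega)$. This proves Eq. (D1).

**Induction.** Suppose $\|x_e\|_4\le\rho=B^{-2/5}$ at level $l$. By (F3), (F4) and $|x_e|^2\le C|x_e|$, both the linear sum in Eq. (D1) and the first part of $\Omega$ have $L^4$ norm at most

$$
C\frac{\sqrt N}{M}\rho+CN\rho^2 .
$$

By independence, the second part of $\Omega$ has $L^4$ norm at most $M^8\rho^2$. Using $N\le M^{1.1}$ and $B^{1/400}\le M\le B^{1/100}$, we obtain for large $B_0$

$$
\|x_E\|_4\le CM^{-0.45}B^{-0.4}+CB^{-0.72}+CB^{-9/4}\le(MB)^{-2/5}.
$$

Finally, $\|\Omega\|_2\le CM^8\rho^2$, and $|y_E|\le CN$ always. So for vertical $E$,

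$$
\|y_E\|_2\le CB^{-0.72}+CNB^{-9/2}\le(MB)^{-7/10}.
$$

Since $MB=B_{l+1}$, this proves (b). ∎
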